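# Beyond One Batch: A Sharp Rounds–Samples Law for Policy Optimization with Signed Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as GRPO collect a batch of rollouts, convert rewards into signed advantages $A$, and reuse the batch through importance ratios $\rho$. For nonnegative rewards, logarithmic smoothing learns from one batch at a rate set by the second moment of the comparator's weighted reward. We show that no algorithm has the analogous guarantee for signed advantages, and we determine what replaces it. Suppose that one policy in an arbitrary class of size $N$ satisfies $\mathbb E[(\rho A)^2]\le m$. Matching its value within $\varepsilon$ using $k$ batches takes
$$\widetilde\Theta\big(m\log N/\varepsilon^{2+1/k}\big)$$
rollouts. The lower bound permits unlimited reuse of every batch. The upper bound uses signed logarithmic smoothing, does not depend on the number of actions, and puts no tail condition on the other policies. Both follow from a law for general tails, in which the sample complexity is found by iterating the bias curve of the smoothing operator. With one batch, or with binary rewards, variance-penalized ratio clipping is minimax optimal up to a logarithmic factor. With graded rewards, each additional batch can give a polynomial saving, and logarithmically many batches nearly match full interaction.

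## 1 Introduction

PPO [1] and GRPO [2] alternate between generating rollouts and optimizing a clipped surrogate on them. Yun et al. [3] asked whether clipping can be improved. They proposed signed logarithmic smoothing (Signed LS), which damps the product $\rho A$, and showed that its estimation error is controlled by a second moment of that product. This moment can be small even when the ratios are very large.

For nonnegative rewards, such estimation bounds become learning guarantees. One batch of $O(m\log N/\varepsilon^2)$ samples suffices to compete with any policy in the class whose weighted reward has second moment at most $m$ [4, 5]. For signed feedback, the theory in [3] stops short of this. Its deviation bound covers policies chosen before the data, and its regret bound retains a term for the learner's own negative feedback. Batch reuse is left open. This leads to the question:

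*With signed advantages and unlimited reuse, how many rollouts are needed if they must be collected in $k$ batches?*

We answer it up to logarithmic factors and powers of $k$. The obstacle is that smoothing hides rare negative outcomes, which makes bad policies look good. Further optimization on the same batch cannot expose these outcomes, but a new batch aimed at the right actions can.

**Contributions.**

- **A law for general tails.** We define a complexity $H_k$ by a scalar recursion on the bias curve of Signed LS. About $H_k\log N$ rollouts are sufficient (Theorem 1) and necessary (Theorem 2) with $k$ batches.
- **A polynomial hierarchy.** Under a second-moment bound, the optimal error from $n$ rollouts is $n^{-1/3},n^{-2/5},n^{-3/7},\ldots$ for $k=1,2,3,\ldots$, up to logarithms. Reaching sample complexity $\widetilde O(\varepsilon^{-2})$ takes $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ batches.
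- **When clipping is optimal.** With one batch, variance-penalized clipping is nearly minimax optimal for every tail envelope in our range. With binary rewards, it remains so against fully sequential learners.

## 2 Preliminaries

**Contextual Bandits.** Contexts $x$ are drawn from an unknown distribution $\mathcal D$, and the action set $\mathcal A$ is countable. A rollout at $(x,a)$ returns an independent reward in $[0,1]$ from an unknown law. For a language model, an action is a complete response. The expected reward of a policy $\pi$ is $J(\pi)$.

The learner knows a base policy $\mu$ and a class $\Pi$ of at most $N$ policies, each absolutely continuous with respect to $\mu$. We write $\rho_\pi=\pi/\mu$, with $\rho_\pi=0$ where $\mu=0$.

**Signed Advantages.** Let $(a,R)$ and $(a',R')$ be independent rollouts of $\mu$ at the same context $x\sim\mathcal D$. The *pair advantage* is $A=R-R'$, the leave-one-out advantage [6] for a group of two. For a weight function $g(x,a)$, define
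$$\langle g\rangle=\sum_a\mu(a|x)g(x,a),\qquad \Gamma(g)=\mathbb E[g(x,a)A].$$
Then $\Gamma(\rho_\pi)=J(\pi)-J(\mu)$, and $\Gamma(g)=0$ if $g$ does not depend on $a$.

**Rollout Rounds.** A $k$-round learner collects $k$ batches. In each round it receives fresh contexts and requests any number of rollouts at each. The requests may depend on these contexts and on earlier rounds, but not on rewards from the current round. Computation is unrestricted, and the output $\widehat\pi$ may be any policy.

**The Bias Curve.** For $y>0$, the Signed LS map [3] and its bias function are
$$\psi_y(z)=\frac{\operatorname{sgn}(z)}{y}\log(1+y|z|),\qquad \varphi_y(z)=\frac{yz^2}{1+y|z|}.$$
The *bias curve* of $\pi$ is $\Psi_\pi(y)=\mathbb E[\varphi_y(\rho_\pi A)]$. It is the per-sample bias term in [3, Theorem 1], viewed as a function of the smoothing level. By monotone convergence, $\Psi_\pi(y)\le my$ for all $y$ if and only if $\mathbb E[(\rho_\pi A)^2]\le m$.

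## 3 Beyond One Batch: Focused Logarithmic Smoothing

Our algorithm, **Focused LS**, confines the large weights of all policies to shrinking lists of actions. Weight outside a list is exchanged for an equal mass of one common density with small ratio. Signed LS is used to learn an exchange that costs the comparator little.

The parameters are a clipping level $M$, a smoothing level $\gamma$, a batch parameter $T$, levels $y_1,\dots,y_k$, and factors $1=\Lambda_0\le\dots\le\Lambda_{k-1}$. Weights and lists may depend on auxiliary random seeds. We write $\xi$ for the context together with the seeds, and $\Gamma$ also averages over the seeds.

**Probes.** A list is a set $L(\xi)\subseteq\mathcal A$, with mass $\mu(L)=\mu(L(\xi)|x)$. A *probe* of $L$ draws $a$ from $\mu(\cdot|x)$ conditioned on $L$ and observes its reward $R$. It also observes the reward $R'$ of an independent rollout of $\mu$. For any $g$ vanishing off $L$, the estimate
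$$\widehat\Gamma(g)=\mu(L)\,g(\xi,a)\,(R-R')$$
is unbiased for $\Gamma(g)$. It is defined as zero when $\mu(L)=0$.

**Shells.** Put $\bar\rho_\pi=\min\{\rho_\pi,M\}$, $h_j=2^j/\gamma$ and $S=\max\{0,\lceil\log_2(\gamma M)\rceil\}$. Split $\bar\rho_\pi$ into
$$u_{\pi,0}=\bar\rho_\pi\mathbf 1\{\bar\rho_\pi\le1/\gamma\},\qquad u_{\pi,j}=\bar\rho_\pi\mathbf 1\{h_j/2<\bar\rho_\pi\le h_j\},\quad 1\le j\le S.$$
The shells $j\ge1$ are processed in parallel on separate samples. Each keeps a list $L$ and residual weights $u_\pi$, initially $L=\mathcal A$ and $u_\pi=u_{\pi,j}$.

**The Exchange.** Fix $\xi$, a factor $\Lambda$, and a distribution $Q$ with full support on $\Pi$. Let $\bar u=\mathbb E_{\pi\sim Q}u_\pi$. If $\mu(\bar u>0)\le1/\Lambda$, set $f=v_\pi=0$ and $L'=\{\bar u>0\}$. Otherwise there is a unique $\tau>0$ with $\langle\min\{\bar u/\tau,1\}\rangle=1/\Lambda$, and we set
$$f=\Lambda\min\{\bar u/\tau,1\},\qquad v_\pi=u_\pi\min\{1,\tau/\bar u\},\qquad L'=\{\bar u>\tau\}.$$
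In both cases let $w_\pi=\langle v_\pi\rangle$. The exchange replaces $v_\pi$ by $w_\pi f$ and leaves the residual $u'_\pi=u_\pi-v_\pi$.

**Rounds $i=1,\dots,k-1$.** Skip the round if $\Lambda_i=1$. Otherwise, for each shell $j\ge 1$, collect $T$ independent samples. Sample $t$ consists of a fresh $\xi_t$, a probe $\widehat\Gamma_t$ of the current list, and an independent pair advantage $A_t$ at the same context.

After collecting the batch, let $Q_1$ be uniform on $\Pi$. For $t=1,\dots,T$, compute the exchange for $(\xi_t,\Lambda_i,Q_t)$ and set
$$Y_t(\pi)=\widehat\Gamma_t(v_\pi-w_\pi f),\qquad P_t(\pi)=4\Lambda_iw_\pi\frac{\varphi_{y_i}(h_jA_t)}{h_j},$$
$$Q_{t+1}(\pi)\propto Q_t(\pi)\exp\Big(\tfrac\gamma2\big[\psi_\gamma(Y_t(\pi))-P_t(\pi)\big]\Big).$$
Then add a new seed $t$, uniform on $\{1,\dots,T\}$, and adopt the exchange defined by $Q_t$. Store its term $w_\pi f$, and replace $(L,u_\pi)$ by $(L',u'_\pi)$.

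**Round $k$.** Let $g_\pi$ be the sum of $u_{\pi,0}$, all stored terms, and all final residuals. Draw $T$ fresh values $\xi_t$. At each, estimate every summand by its own independent probe, shared across policies:

- $u_{\pi,0}$ uses the list $\mathcal A$;
- a stored term uses the list in force just before it was created;
- a final residual uses its final list.

Let $X_t(\pi)$ be the sum of these estimates. Select
$$\pi^\dagger\in\arg\max_{\pi\in\Pi}\sum_{t=1}^T\Big(X_t(\pi)-\frac\gamma{10}X_t(\pi)^2\Big),$$
and output $\widehat\pi=\mu\cdot(g_{\pi^\dagger}+1-\langle g_{\pi^\dagger}\rangle)$, averaged over the seeds.

## 4 Theoretical Analysis

### 4.1 The Rounds–Samples Law

**Setup.** Fix a continuous, concave, strictly increasing envelope $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$. Fix also a coverage bound $C\in[1,\infty]$ and an accuracy $\varepsilon\in(0,1)$. The learner knows all three.

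**Assumption 1** (Single-policy tails). *Some $\pi^*\in\Pi$ satisfies $\rho_{\pi^*}\le C$ and $\Psi_{\pi^*}\le\Psi$. If several policies do, $\pi^*$ denotes the best of them.*

**Assumption 2** (Parameter range). *The level $\beta$ defined by $\Psi(\beta)=\varepsilon$ exists and satisfies $1/C\le\beta\le\varepsilon$.*

The corresponding problem with nonnegative feedback takes $O(\log N/(\beta\varepsilon))$ samples in one batch [4, Proposition 6]. The condition $\beta\le\varepsilon$ says that this benchmark is at least the usual cost $\log N/\varepsilon^2$ of comparing $N$ means. If $C<1/\beta$, we may raise $C$ to $1/\beta$, and Theorem 1 then attains the benchmark in one batch.

Let $M=\min\{C,1/(\beta\varepsilon)\}$. For $\eta\in(0,\beta]$, consider the nonincreasing sequence
$$y_1=\eta,\qquad y_{i+1}=\eta\,\Psi(y_i)/\varepsilon. \tag{1}$$
As $\eta$ increases from $0$ to $\beta$, the term $y_k$ increases continuously and strictly from $0$ to $\beta$. Hence a unique $\eta_k$ gives $y_k=1/M$. Define
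$$H_k=\frac1{\varepsilon\eta_k},\qquad H_\infty=\frac{M\Psi(1/M)}{\varepsilon^2}.$$

**Theorem 1** (Upper bound). *Suppose Assumptions 1 and 2 hold. Let $k\ge1$, $\delta\in(0,1)$ and $\iota=\log_2(2/\varepsilon)$. With the parameters in Appendix A.2, Focused LS uses at most $k$ rounds and*
$$O\big(k^3\iota^2\,H_k\log(2Nk\iota/\delta)\big)$$
*rollouts, where the constant is absolute. With probability at least $1-\delta$, it satisfies $J(\pi^*)-J(\widehat\pi)\le5\varepsilon$.*

We say that a learner *fails* if, on some instance satisfying Assumption 1, it has $J(\pi^*)-J(\widehat\pi)>\varepsilon/8$ with probability at least $3/8$.

**Theorem 2** (Lower bound). *Suppose Assumption 2 holds and $N\ge M$. Let $D=\lfloor\log N/\log M\rfloor$.*

*(a) If $\varepsilon\le1/(256k)$, every $k$-round learner using at most $DH_k/(2048k^2)$ rollouts fails.*

*(b) If $\varepsilon\le1/256$, every learner using at most $DH_\infty/2048$ rollouts fails, whatever its number of rounds.*

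*Both claims hold even if the learner chooses its contexts and knows the exact baseline $b(x)=\mathbb E_\mu[R\mid x]$.*

Here is the intuition for (1). A batch of size $\log N/(\varepsilon\eta)$ supports smoothing at level $\eta$. Smoothing at level $y$ can hide losses totaling $\Psi(y)$, enough to make a fraction $\Psi(y)/\varepsilon$ of the actions look $\varepsilon$ too good. Concentrating the next batch on that fraction improves the effective level to $\eta\Psi(y)/\varepsilon$. The process ends at level $1/M$, where clipped weighted advantages are no longer substantially damped. The proofs are in Appendices A.2 and A.3.

### 4.2 Rates and Round Complexity

For $m\ge1$ and $0<\alpha<1$, the recursion gives the following values.

| Envelope | Coverage | $H_k$ | $H_\infty$ |
|---|---|---|---|
| $my$ | $C=\infty$ | $m\,\varepsilon^{-2-1/k}$ | $m/\varepsilon^2$ |
| $my$ | $m/\varepsilon\le C\le m/\varepsilon^2$ | $(m/\varepsilon^2)^{1-1/k}(C/\varepsilon)^{1/k}$ | $m/\varepsilon^2$ |
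| $my^\alpha$ | $C=\infty$ | $(\beta\varepsilon)^{-1}\varepsilon^{-1/(1+\alpha+\dots+\alpha^{k-1})}$ | $(\beta\varepsilon)^{-1}\varepsilon^{-(1-\alpha)}$ |

The second row interpolates geometrically between the range and variance terms of Bernstein's inequality. The third envelope is implied by $\mathbb E|\rho_{\pi^*}A|^{1+\alpha}\le m$. For that envelope, even unlimited interaction misses the nonnegative benchmark by a polynomial factor.

**Corollary 1** (Second moment). *Let $m\ge1$, $\varepsilon\le1/(2048k)$ and $N\ge m/\varepsilon^2$. Let $n^*$ be the least budget with which a $k$-round learner has regret at most $\varepsilon$, with probability at least $2/3$, whenever $\mathbb E[(\rho_{\pi^*}A)^2]\le m$. For absolute constants $c_1,c_2>0$,*
$$\frac{c_1}{k^2\log(m/\varepsilon)}\cdot\frac{m\log N}{\varepsilon^{2+1/k}}\;\le\;n^*\;\le\;c_2k^3\log^2(1/\varepsilon)\cdot\frac{m\log N}{\varepsilon^{2+1/k}}.$$

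For fixed $m$, it follows that $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds are necessary and sufficient to come within polylogarithmic factors of $m\log N/\varepsilon^2$.

The exponents are the same for every fixed group size $G\ge2$. The leave-one-out second moment is
$$m^{(G)}=\mathbb E[\rho^2(R-b(x))^2]+\frac{\mathbb E[\rho^2\operatorname{Var}(R'\mid x)]}{G-1},$$
so $m^{(G)}\le m^{(2)}\le(G-1)m^{(G)}$.

**Corollary 2** (Logarithmically many rounds suffice). *For every envelope satisfying Assumption 2, $H_k\le\varepsilon^{-1/k}H_\infty$. In particular, $H_k\le2H_\infty$ for $k\ge\log_2(1/\varepsilon)$.*

### 4.3 When Clipping Is Optimal

For $k=1$, our parameters give $S=0$. Focused LS then maximizes the sum of $\min\{\rho_\pi,M\}A$ minus a quadratic penalty. Its output draws an action from $\pi^\dagger$, accepts it with probability $\min\{1,M/\rho_{\pi^\dagger}\}$, and otherwise draws from $\mu$.

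By Theorems 1 and 2, this form of clipping is optimal among all one-batch methods, up to $O(\log M)$ in samples and a constant in accuracy. In two further settings, more batches do not help.

**Proposition 1** (No gain from interaction). *Suppose Assumption 2 holds, $\varepsilon\le1/256$ and $N\ge M$. Let $D$ be as in Theorem 2.*

*(a) Restrict to binary rewards. Under Assumption 1, one-batch clipping at $1/\beta$ has regret at most $5\varepsilon$ with probability $1-\delta$, using $O(\log(2N/\delta)/(\beta\varepsilon))$ rollouts. Every learner using at most $D/(256\beta\varepsilon)$ rollouts fails.*

*(b) Replace $A$ by $R-b(x)$ in Assumption 1, with $b$ known. One-batch clipping has the same guarantee using $O(H_1\log(2N/\delta))$ rollouts. Every learner using at most $DH_1/256$ rollouts fails.*

Part (b) explains the role of the group. A tail bound on $\rho(R-R')$ also limits the rare losses of the other rollout, and this is what makes focusing possible.

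## 5 Related Work

**Off-Policy Learning in Contextual Bandits.** Logarithmic smoothing appears in Audibert and Bubeck [7]. Sakhi et al. [4] and Ryu et al. [5] prove single-policy second-order guarantees for nonnegative rewards. The signed operator and its exponential identities are due to Yun et al. [3]. Our lower bound is consistent with their results, since their comparison with clipping concerns the evaluation of a fixed policy with nonnegative rewards. Clipping with a variance penalty follows Swaminathan and Joachims [8]. Falling back to the base policy is an idea from safe policy improvement [9].

**Learning with Few Rounds.** Trade-offs between rounds and samples are well studied in best-arm identification [10–12]. Our hard prior follows the pyramid idea of Tao, Zhang and Zhou [11]. Their levels have different means, while ours have equal means and differ in how rarely a loss occurs. Our upper bound cannot eliminate arms one by one, because contexts need not repeat and the action set may be infinite.

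**Interactive Policy Optimization.** Variance-dependent regret for contextual bandits is studied in [13, 14]. Erez et al. [15] obtain tight PAC rates for sparse rewards, including by first computing a low-variance exploration distribution. Huang et al. [16] prove coverage-based guarantees for PPO-style methods with reference resets, and Montenegro et al. [17] analyze sample reuse in PPO. To our knowledge, these works do not characterize round complexity under a tail condition on one policy's weighted advantage. Our exchange step combines exponential weights [18] with confidence-rated experts [19], weight capping [20], and online-to-batch conversion [21].

## 6 Conclusion

The bias curve of Signed LS determines the cost of policy optimization with $k$ batches through the recursion (1). Clipping attains this cost for one batch, and Focused LS attains it for every $k$. The gap between them arises when large ratios accompany small advantages, which is the regime that motivates smoothing $\rho A$.

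The results are statistical and worst-case over each tail class. Focused LS enumerates $\Pi$, sums over actions, knows the envelope, and may return a policy outside $\Pi$. We use response-level ratios and advantages without standard-deviation normalization. We have not shown that clipping must be suboptimal inside a multi-round method. That question, an efficient implementation, and the remaining logarithmic factors are open.

## A Proofs and Technical Details

### A.1 Auxiliary Results

**Lemma A.1** (Elementary bounds). *The function $\varphi_y(z)$ is even and convex in $z$, and nondecreasing in $y$ and in $|z|$. Moreover:*

1. $|z|-1/y\le\varphi_y(z)\le|z|\min\{1,y|z|\}$.
2. $\varphi_y(cz)=c\,\varphi_{cy}(z)$ *for $c>0$. This is at most $c\,\varphi_y(z)$ if $c\le1$, and at most $c^2\varphi_y(z)$ if $c\ge1$.*
3. $yz^2\le2\varphi_y(z)$ *if $y|z|\le1$.*
4. $e^{\pm y\psi_y(z)}\le1\pm yz+y\varphi_y(z)$.

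*Proof.* The shape properties and items 1–3 follow from the definition and the identity $\varphi_y(z)=|z|-1/y+1/(y(1+y|z|))$. Item 4 comes from [3, Lemma A.1]. For $z\ge0$, the two exponentials equal $1+yz$ and $(1+yz)^{-1}=1-yz+y\varphi_y(z)$. Oddness of $\psi_y$ gives the case $z<0$. □

Concavity and monotonicity of the envelope give
$$\Psi(y)\ge\Psi(y')\min\{1,y/y'\}\qquad(y,y'>0). \tag{2}$$
In particular, $\Psi(1/M)\ge\varepsilon/(M\beta)$.

**Probes.** Suppose $g$ vanishes off $L$ and $\gamma\mu(L)\le y$. Conditioning on $L$ multiplies probabilities by $1/\mu(L)$, so item 2 gives
$$\mathbb E[\varphi_\gamma(\widehat\Gamma(g))\mid\xi]=\mathbb E[\varphi_{\gamma\mu(L)}(gA)\mid\xi]\le\mathbb E[\varphi_y(gA)\mid\xi]. \tag{3}$$

**Lemma A.2** (Exchange). *Suppose every $u_\pi\ge0$ vanishes off $L$. Then $\mu(L')\le1/\Lambda$, and $u'_\pi$ vanishes off $L'$ with $0\le u'_\pi\le u_\pi$. The function $f$ vanishes off $L$, and*
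$$0\le f\le\Lambda,\qquad\langle w_\pi f\rangle=\langle v_\pi\rangle,\qquad\mathbb E_Qv_\pi=(\mathbb E_Qw_\pi)f.$$

*Proof.* Since $Q$ has full support, all $u_\pi$ vanish where $\bar u=0$. This settles the first case of the construction.

In the second case, $\langle f\rangle=1$ and $f=\Lambda$ on $L'$, so $\mu(L')\le1/\Lambda$. Off $L'$ we have $v_\pi=u_\pi$. Finally, $\mathbb E_Qv_\pi=\min\{\bar u,\tau\}=(\tau/\Lambda)f$, and applying $\langle\cdot\rangle$ gives $\mathbb E_Qw_\pi=\tau/\Lambda$. □

Write $\Psi_j(y)=\mathbb E[\varphi_y(u_{\pi^*,j}A)]$. The shells have disjoint supports, so
$$\sum_{j=0}^S\Psi_j(y)\le\Psi(y). \tag{4}$$
The next lemma is where we use the second rollout of the pair.

**Lemma A.3** (Decoupling). *Fix $j\ge1$ and $y>0$, and let $s(x)=\mathbb E[\varphi_y(h_jA)\mid x]/h_j$. Then $\mathbb E[\langle u_{\pi^*,j}\rangle s(x)]\le16\Psi_j(y)$.*

*Proof.* Write $h=h_j$ and $u=u_{\pi^*,j}$. Fix $(x,a)$ with $u(x,a)>0$. Let $R$ be a reward at $(x,a)$, and let $R',R''$ be rewards of independent rollouts of $\mu$ at $x$. The difference $R'-R''$ is the average of $2(R'-R)$ and $2(R-R'')$. Convexity and evenness give
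$$hs(x)=\mathbb E\varphi_y(h(R'-R''))\le\mathbb E\varphi_y(2h(R-R')).$$
Since $u\le h<2u$, item 2 yields $u(x,a)s(x)\le16\,\mathbb E[\varphi_y(uA)\mid x,a]$. Average over $(x,a)$. □

### A.2 Proof of the Upper Bound

**Parameters.** Let $y_1,\dots,y_k$ be the sequence (1) at $\eta=\eta_k$. Set
$$\gamma=\frac{\eta}{200k},\qquad\Lambda_i=\max\{1,\gamma/y_{i+1}\}\quad(0\le i<k),$$
$$\delta'=\frac{\delta}{2k(S+1)},\qquad\ell=\log\frac N{\delta'^2},\qquad T=\Big\lceil\frac{10k(S+1)\ell}{\gamma\varepsilon}\Big\rceil.$$
Call a round $i<k$ *active* if $\Lambda_i>1$. From (1), $\eta\le\beta\le\varepsilon$ and $M\le1/(\beta\varepsilon)$, we obtain
$$\frac\gamma{\Lambda_{i-1}}\le y_i,\qquad\gamma\Lambda_i\le\max\{\gamma,\gamma^2M\}\le\frac1{200},\qquad\Lambda_i\Psi(y_i)=\frac\varepsilon{200k}\ \text{ for active }i. \tag{5}$$
By Lemma A.2 and induction, every list entering round $i$ has mass at most $1/\Lambda_{i-1}$. The residuals vanish off that list and are at most their original shell weights.

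**Lemma A.4** (Cost of an exchange). *Fix an active round $i$ and a shell $j\ge1$. Conditionally on earlier rounds, with probability at least $1-2\delta'$, the adopted exchange satisfies*
$$\Gamma(v_{\pi^*}-w_{\pi^*}f)\le145\Lambda_i\Psi_j(y_i)+\frac{2\ell}{\gamma T}.$$

*Proof.* Write $h=h_j$, $y=y_i$ and $\Lambda=\Lambda_i$, and let $s$ be as in Lemma A.3. Put $F_t=\exp(\frac\gamma2[\psi_\gamma(Y_t)-P_t])$.

Since $w_\pi\le1$ and $|A_t|\le1$, (5) gives $0\le\gamma P_t\le1$. For $r\in[0,1]$ we have $e^{-r}\le1-r/2$ and $e^r\le1+2r$. The AM–GM inequality and item 4 of Lemma A.1 therefore give
$$F_t\le1+\tfrac\gamma2\big(Y_t+\varphi_\gamma(Y_t)-\tfrac12P_t\big),\qquad F_t^{-1}\le1+\tfrac\gamma2\big(-Y_t+\varphi_\gamma(Y_t)+2P_t\big). \tag{6}$$

*The total weight does not grow in expectation.* Condition on $\xi_t$ and on the earlier samples. Let $\bar w=\mathbb E_{Q_t}w_\pi$. Lemma A.2 gives
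$$\mathbb E_{Q_t}Y_t=0,\qquad\mathbb E_{Q_t}|v_\pi-w_\pi f|\le2\bar wf\le2\bar w\Lambda.$$
Also $|v_\pi-w_\pi f|\le h$, because $v_\pi\le h$ and $w_\pi f\le\Lambda\le1/\gamma\le h$. By (3) and item 2,
$$\mathbb E_{Q_t}\mathbb E\,\varphi_\gamma(Y_t)\le\mathbb E\Big[\frac{\mathbb E_{Q_t}|v_\pi-w_\pi f|}{h}\,\varphi_y(hA)\Big]\le2\bar w\Lambda s(x_t)=\tfrac12\mathbb E_{Q_t}\mathbb EP_t.$$
By (6), $|\Pi|^{-1}\sum_\pi\prod_{r\le t}F_r(\pi)$ is thus a nonnegative supermartingale starting at one. Markov's inequality gives $\prod_{t\le T}F_t(\pi^*)\le N/\delta'$ with probability at least $1-\delta'$.

*A costly exchange would increase the comparator's weight.* Let $\mathbb E_{t-1}$ condition only on the earlier samples, and evaluate all quantities at $\pi^*$. Set $e_t=\mathbb E_{t-1}[Y_t-\varphi_\gamma(Y_t)-2P_t]$. By (6), $\prod_{r\le t}F_r^{-1}\exp(\gamma e_r/2)$ is a nonnegative supermartingale. At time $T$ it is at most $1/\delta'$ with probability at least $1-\delta'$. On both events,
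$$\sum_{t\le T}e_t\le2\ell/\gamma.$$

It remains to bound the two correction terms in $e_t$. Since $w_{\pi^*}\le\langle u_{\pi^*,j}\rangle$, item 2 and Lemma A.3 give, for every $Q_t$,
$$\mathbb E\varphi_y(w_{\pi^*}fA)\le\Lambda\,\mathbb E[w_{\pi^*}s]\le16\Lambda\Psi_j(y). \tag{7}$$
Likewise, $\mathbb E_{t-1}P_t=4\Lambda\mathbb E[w_{\pi^*}s]\le64\Lambda\Psi_j(y)$. Next, $|v_{\pi^*}-w_{\pi^*}f|\le\max\{u_{\pi^*,j},w_{\pi^*}f\}$. Hence (3) and (7) give $\mathbb E_{t-1}\varphi_\gamma(Y_t)\le17\Lambda\Psi_j(y)$.

The new seed is uniform, so $T^{-1}\sum_t\mathbb E_{t-1}Y_t$ equals $\Gamma(v_{\pi^*}-w_{\pi^*}f)$ for the adopted exchange. The claim follows from $17+2\cdot64=145$. □

**Proof of Theorem 1.** Exchanges preserve mass, so $g_\pi\ge0$ and $\langle g_\pi\rangle=\langle\bar\rho_\pi\rangle\le1$. Thus $\widehat\pi$ is a policy and $J(\widehat\pi)-J(\mu)=\Gamma(g_{\pi^\dagger})$. We bound three losses in turn.

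*Clipping.* If $M=C$, then $\bar\rho_{\pi^*}=\rho_{\pi^*}$. Otherwise $M=1/(\beta\varepsilon)$, and item 1 and Markov's inequality give
$$\Gamma(\rho_{\pi^*})-\Gamma(\bar\rho_{\pi^*})\le\mathbb E\big[\rho_{\pi^*}|A|\,\mathbf 1\{\rho_{\pi^*}>M\}\big]\le\Psi(\beta)+\frac1{M\beta}=2\varepsilon. \tag{8}$$

*Exchanges.* Sum Lemma A.4 over shells and active rounds. By (4) and (5),
$$\Gamma(\bar\rho_{\pi^*})-\Gamma(g_{\pi^*})\le\frac{145}{200}\varepsilon+\frac{2kS\ell}{\gamma T}\le\varepsilon. \tag{9}$$

*Selection.* Condition on the first $k-1$ rounds. For each $\pi$, the variables $X_t(\pi)$ are i.i.d. with mean $\Gamma(g_\pi)$. Their summands are bounded in absolute value as follows.

- The estimate of $u_{\pi,0}$ is at most $1/\gamma$.
- The estimates of the stored terms total at most $\Lambda_{k-1}\le1/\gamma$, since their masses total at most one.
- The estimate of residual $j$ is at most $\min\{h_j,M\}/\Lambda_{k-1}$. Since $\Lambda_{k-1}\ge\gamma M$ and $\sum_j\min\{h_j,M\}\le3M$, each is at most $1/\gamma$ and they total at most $3/\gamma$.

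Thus $\lambda|X_t(\pi)|\le1/2$ for $\lambda=\gamma/10$.

Given $\xi_t$, the summands are independent and their total mean lies in $[-1,1]$. So $\mathbb EX_t^2$ is at most one plus the sum of their second moments. Apply item 3 and (3) to each summand, and then use (7), (4) and (5):
$$\gamma\,\mathbb EX_t(\pi^*)^2\le\gamma+2\sum_{j=0}^S\Psi_j(\beta)+32\sum_{i\text{ active}}\Lambda_i\Psi(y_i)\le3\varepsilon.$$

For $|r|\le1/2$, we have $e^{r-r^2}\le1+r$ and $e^{-r+r^2}\le1-r+3r^2$. Apply the first inequality to every $\pi$ and the second to $\pi^*$. By Markov's inequality and a union bound, with probability at least $1-2\delta'$,
$$\frac1T\sum_t\big(X_t(\pi)-\lambda X_t(\pi)^2\big)\le\Gamma(g_\pi)+\frac{\log(N/\delta')}{\lambda T}\quad\text{for all }\pi,$$
$$\frac1T\sum_t\big(X_t(\pi^*)-\lambda X_t(\pi^*)^2\big)\ge\Gamma(g_{\pi^*})-3\lambda\,\mathbb EX_t(\pi^*)^2-\frac{\log(1/\delta')}{\lambda T}.$$
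Therefore
$$\Gamma(g_{\pi^*})-\Gamma(g_{\pi^\dagger})\le0.9\varepsilon+\frac{10\ell}{\gamma T}\le2\varepsilon. \tag{10}$$

Adding (8)–(10) gives regret at most $5\varepsilon$. The total failure probability is at most $(2S(k-1)+2)\delta'\le\delta$. The number of rollouts is at most
$$4TS(k-1)+2T(1+Sk)\le6k(S+1)T.$$
Finally, $\gamma M\le1/(200\varepsilon)$ implies $S+1\le\iota$, and $1/(\gamma\varepsilon)=200kH_k$. This gives the stated count. □

### A.3 Proof of the Lower Bound

**Instances.** Let $K=\lfloor M\rfloor\ge M/2$ and $\Delta=\varepsilon/2$. There are $D$ equally likely contexts and $K$ actions, and $\mu$ is uniform. The class $\Pi$ consists of all $K^D\le N$ deterministic policies.

Each context has a best action $a^*(x)$, drawn independently and uniformly, whose reward is always $1$. The policy $\pi^*$ plays these actions. Every other pair $(x,a)$ has a parameter $q\in[\Delta,1]$, drawn independently from a prior specified below. Its reward is $1-\Delta/q$ with probability $q$, and $1$ otherwise. All such pairs have mean $1-\Delta$. Hence the baseline is the same in every instance, and
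$$J(\pi^*)-J(\widehat\pi)=\Delta(1-U),\qquad U=\frac1D\sum_x\widehat\pi(a^*(x)|x).$$
If $\mathbb EU\le3/8$, Markov's inequality shows that the regret exceeds $\varepsilon/8$ with probability at least $1/2$. We let the learner request arbitrary pairs $(x,a)$, at most $n$ in total.

We have $\rho_{\pi^*}\le K\le C$. By item 1 of Lemma A.1,
$$\Psi_{\pi^*}(y)=\frac1{DK}\sum_{x}\sum_{a\ne a^*(x)}\frac qK\,\varphi_y\Big(\frac{K\Delta}q\Big)\le\frac\Delta{DK}\sum_x\sum_{a\ne a^*(x)}\min\Big\{1,\frac{yK\Delta}q\Big\}, \tag{11}$$
where $q=q(x,a)$.

**Change of measure.** Let $\sigma(t)=\mathbb E(1-q)^t$ under the prior, with $\sigma(0)=1$. Let $\mathbb P_{x,a}$ be the law of the interaction given $a^*(x)=a$. Let $\mathbb P_x$ be its law when all $K$ actions at $x$ are drawn from the prior and the other contexts are unchanged.

Consider a transcript, including the learner's random seed, that contains $t$ rollouts of $(x,a)$. The two likelihoods differ only in the factor for this pair. If all its $t$ rewards equal $1$, that factor is $1$ under $\mathbb P_{x,a}$ and $\sigma(t)$ under $\mathbb P_x$. Otherwise it is zero under $\mathbb P_{x,a}$. On such transcripts, therefore,
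$$d\mathbb P_{x,a}/d\mathbb P_x\le1/\sigma(t). \tag{12}$$

**Proof of Theorem 2(a).** Use the sequence (1) at $\eta=\eta_k$. For $1\le i\le k$, the prior assigns level $i$ with probability $p_i$ and then sets $q=q_i$, where
$$p_i=\frac{\Psi(y_i)}{8k\varepsilon}\le\frac1{8k},\qquad q_i=\Delta My_i\in[\Delta,1/2].$$
With the remaining probability it sets $q=1$.

*Assumption 1 holds with probability at least $7/8$.* Let $\widehat p_i$ be the number of level-$i$ pairs divided by $DK$, and put $Z=\sum_i\widehat p_i\,\varepsilon/\Psi(y_i)$. By (2), the minimum in (11) is at most $\Psi(y)/\Psi(y_i)$ at level $i$. When $q=1$ it is at most $\Psi(y)/\varepsilon$, since $K\Delta\le1/\beta$. Thus
$$\Psi_{\pi^*}(y)\le\tfrac12(1+Z)\Psi(y)\quad\text{for all }y.$$
Since $\mathbb EZ\le1/8$, we have $Z\le1$ with probability at least $7/8$.

*Each round gains at most one level.* Let $c_i(x,a)$ count the rollouts of $(x,a)$ in rounds $1,\dots,i$, and let $c_i(x)=\sum_ac_i(x,a)$. Put $\theta_0=0$ and $\theta_i=1/(2q_i)$. Bernoulli's inequality gives $\sigma(t)\ge p_i/2$ for integers $t\le\theta_i$. Define
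$$E_i(x,a)=\{c_{i-1}(x,a)\le\theta_{i-1},\ \ c_i(x,a)>\theta_i,\ \ c_i(x)\le8n/D\}.$$
This event is determined by the seed and the first $i-1$ rounds, because these fix the requests of round $i$.

On $E_i(x,a)$, the likelihood ratio (12) for those rounds is at most $16k\eta/y_i$. For $i=1$ this holds because the ratio is one. For $i\ge2$ it holds because (1) gives $2/p_{i-1}=16k\eta/y_i$.

On any transcript, $E_i(x,a)$ occurs for at most $8n/(D\theta_i)=8n\varepsilon My_i/D$ actions $a$. Consequently,
$$\mathbb P\big(E_i(x,a^*(x))\big)=\frac1K\sum_a\mathbb P_{x,a}(E_i(x,a))\le\frac1K\cdot\frac{16k\eta}{y_i}\cdot\frac{8n\varepsilon My_i}D\le\frac{256kn}{DH_k}\le\frac1{8k}.$$

*The output usually misses the best action.* Applying (12) to the full transcript gives
$$\mathbb E\big[\widehat\pi(a^*(x)|x)\,\mathbf 1\{c_k(x,a^*(x))\le\theta_k\}\big]\le\frac2{Kp_k}=\frac{16k\varepsilon}{K\Psi(1/M)}\le32k\beta\le\frac18.$$
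If $c_k(x,a^*(x))>\theta_k$, then either $c_k(x)>8n/D$ or some $E_i(x,a^*(x))$ occurs. The first alternative holds for at most one eighth of the contexts. The second has probability at most $1/8$. Hence $\mathbb EU\le3/8$.

With probability at least $1/2-1/8$, the instance satisfies Assumption 1 and the regret exceeds $\varepsilon/8$. Some fixed instance satisfying Assumption 1 therefore has failure probability at least $3/8$. □

The next lemma treats an unrestricted number of rounds and any number of actions $K$.

**Lemma A.5** (Sequential learners). *Suppose the prior sets $q=\Delta$ with probability $p$, and $q=1$ otherwise. If $Kp\ge16$ and $n\le DKp/(128\varepsilon)$, then every learner has $\mathbb EU\le3/8$.*

*Proof.* We may assume that rollouts are requested one at a time. Let $\theta=1/\varepsilon$, so that $\sigma(t)\ge p/2$ for $t\le\theta$. Let $E(x,a)$ be the event that rollout number $\lfloor\theta\rfloor+1$ of $(x,a)$ is requested and is among the first $8n/D$ requests at $x$.

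Stop the transcript just before that rollout is observed, or at the end if it is never requested. The stopped transcript determines $E(x,a)$, and its likelihood ratio (12) is at most $2/p$. The event can occur for at most $8n/(D\theta)$ actions. Thus
$$\mathbb P\big(E(x,a^*(x))\big)\le\frac{16n\varepsilon}{DKp}\le\frac18.$$
By (12), transcripts with at most $\theta$ rollouts of the best action contribute at most $2/(Kp)\le1/8$ to $\mathbb EU$. Contexts with more than $8n/D$ rollouts contribute at most $1/8$. □

**Proof of Theorem 2(b).** Take $p=\Psi(1/M)/(8\varepsilon)$. This is the prior of part (a) with $k=1$, so Assumption 1 holds with probability at least $7/8$. We have $Kp\ge1/(16\beta)\ge16$ and $DKp/(128\varepsilon)\ge DH_\infty/2048$. Apply Lemma A.5 and conclude as in part (a). □

### A.4 Proofs of the Consequences

**The table and Corollary 1.** Let $\Psi(y)=my^\alpha$ with $0<\alpha\le1$, so that $\beta=(\varepsilon/m)^{1/\alpha}\le\varepsilon$. Then (1) reads $y_{i+1}/\beta=(\eta/\beta)(y_i/\beta)^\alpha$. Solving $y_k=1/M$ gives
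$$H_k=\frac1{\beta\varepsilon}(M\beta)^{1/(1+\alpha+\dots+\alpha^{k-1})},\qquad H_\infty=\frac1{\beta\varepsilon}(M\beta)^{1-\alpha}.$$
This yields all three rows. For Corollary 1, take $\alpha=1$ and $C=\infty$. Apply Theorem 1 at accuracy $\varepsilon/5$ with $\delta=1/3$, and Theorem 2(a) at accuracy $8\varepsilon$. The hypotheses give $\log(Nk\iota)=O(\log N)$ and $D\ge\log N/(2\log M)$. □

**Proof of Corollary 2.** Let $\eta_\infty=1/(\varepsilon H_\infty)$ and $r=\eta_k/\eta_\infty=H_\infty/H_k$. By (2), $\eta_\infty\le\beta$, so $y_1\le r\beta$. Since every $y_i\ge1/M$, (2) also gives $\Psi(y_i)\le y_iM\Psi(1/M)$, and hence $y_{i+1}\le ry_i$. Therefore
$$\beta\varepsilon\le1/M=y_k\le r^k\beta,$$
which gives $r\ge\varepsilon^{1/k}$. □

**Proof of Proposition 1.** For $k=1$ there are no exchanges. Apart from the clipping bound (8), the proof of Theorem 1 then uses only $|A|\le1$, $\mathbb E[A\mid x]=0$, the envelope bound, and $1/\beta\le M\le1/(\beta\varepsilon)$.

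(a) With binary rewards, $|A|\in\{0,1\}$. Item 1 of Lemma A.1 gives
$$\mathbb E[(\rho_{\pi^*}-1/\beta)_+|A|]=\mathbb E(\rho_{\pi^*}|A|-1/\beta)_+\le\Psi(\beta)=\varepsilon.$$
This replaces (8) at clipping level $1/\beta$ and proves the upper bound. For the lower bound, use Lemma A.5 with $p=1$ and $K=\lfloor1/\beta\rfloor$. All rewards are then binary. By (11) and (2), $\Psi_{\pi^*}(y)\le\Delta\min\{1,y/\beta\}\le\Psi(y)$.

(b) The upper bound, including (8), holds verbatim with $A=R-b(x)$. For the lower bound, use Lemma A.5 with $p=1$ and $K=\lfloor M\rfloor$. The best action has centered advantage in $[0,\Delta]$. Its bias curve is therefore at most $\Delta\min\{1,yK\Delta\}\le\Psi(y)$. Finally, $DK/(128\varepsilon)\ge DH_1/256$, because $H_1=M/\varepsilon$. □
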